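# The Wiener–Poisson Construction of Diffusion Sample Paths without Layers

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main result of Beskos, Papaspiliopoulos and Roberts (2008), the exact and a.s. finite simulation of a scalar diffusion through a Wiener–Poisson factorisation of its law. The assumptions are theirs: a unit diffusion coefficient, a $C^1$ drift $\alpha$ with $\alpha^2+\alpha'$ bounded below, Girsanov's formula, and an integrable end point weight. As in their algorithm, one must be able to sample the end point, and to evaluate $\alpha^2+\alpha'$ and bound it on compact intervals. The layered Brownian bridge is replaced by Lévy's construction on a partition which passes through the Poisson times, and a single exponential variable bounds the whole path. The proof uses no law of a Brownian extremum or exit time, no Bessel process, no alternating series and no inner rejection sampler. Under the corresponding conditions we also recover their extensions to multivariate gradient drifts, time-dependent drifts and one-sided hitting times.

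**Keywords** Exact simulation · Rejection sampling · Lévy's construction · Exponential clocks

**AMS Subject Classification** 65C05, 60J60

## 1 Introduction

This paper gives an elementary proof that a standard class of diffusions can be simulated at prescribed times, with no discretisation error, in finitely many operations. We work first with the scalar equation

$$dX_s=\alpha(X_s)\,ds+dB_s,\qquad X_0=x,\quad s\in[0,t], \tag{1}$$

driven by a Brownian motion $B$. We suppose that it has a unique non-explosive weak solution, whose law we call $\mathbb Q$. Write $\mathbb W$ for Wiener measure started at $x$, and $A(u)=\int_0^u\alpha(z)\,dz$. The conditions are those of Beskos et al. (2008):

(C₀) Girsanov's formula holds: $d\mathbb Q/d\mathbb W=\exp\{\int_0^t\alpha(X_s)\,dX_s-\frac12\int_0^t\alpha^2(X_s)\,ds\}$.

(C₁) $\alpha\in C^1$.

(C₂) $\phi:=(\alpha^2+\alpha')/2-\ell\ge0$ for some constant $\ell$.

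(C₃) $h(u):=\exp\{A(u)-(u-x)^2/(2t)\}$ has a finite integral.

Beskos and Roberts (2005) and Beskos et al. (2006) sample from $\mathbb Q$ by rejection, under upper bound conditions on $\phi$. Beskos et al. (2008) showed that (C₀)–(C₃) suffice. Their result has two parts: a factorisation of $\mathbb Q$, which is a short calculation, and its realisation by a finite algorithm, EA3. The difficulty lies in the second part. One must bound a Brownian bridge from both sides, and then evaluate that same bridge at Poisson times whose number depends on the bound.

EA3 draws a layer for the extrema of the bridge and then samples the bridge given its layer. This takes the series for two-sided crossing probabilities, the decomposition at the minimum into Bessel bridges, crossing probabilities for those bridges, monotonicity results for the series, and a second rejection sampler. Pollock et al. (2016) refine the layers. Chen and Huang (2013) localise instead at exit times, which requires sampling a two-sided exit time and the path conditioned on it. Pei et al. (2026) avoid sampling a bridge given its layer, but obtain a Markov chain rather than independent draws. Blanchet and Zhang (2020) and Blanchet et al. (2026) treat general multivariate equations, the former through rough paths and the latter through parametrix expansions for bounded coefficients.

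The work closest to ours in method is Blanchet et al. (2017). They bound a Brownian path by bounding the coefficients in Lévy's dyadic construction, and we borrow this idea. They locate the exceptionally large coefficients one after another, by bracketing infinite products. The value of their path at a non-dyadic time remains an infinite series.

We make two changes. First, we bound all the coefficients at once by drawing in advance the winner of a race of exponential clocks. That device is familiar in other sampling problems (Maddison et al. 2014; Maddison 2016). Second, we let the partition pass through the Poisson times, so that every value needed is a finite sum. The law of the path does not depend on the partition, so the path is still independent of the Poisson process. We know of no earlier use of this combination.

Section 2 states the theorem and proves the factorisation. Section 3 proves that it has a finite realisation, which completes the main argument. Sections 4 and 5 deal with the extensions and with hitting times, and Section 6 discusses the scope of the method.

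## 2 The Factorisation of $\mathbb Q$

Let $\mathbb{BB}(t;x,y)$ be the law of the Brownian bridge from $x$ to $y$ on $[0,t]$. Let $\mathbb Z$ be the law obtained by drawing $y$ with density proportional to $h$, written $y\sim h$, and then a path from $\mathbb{BB}(t;x,y)$. Thus $d\mathbb Z/d\mathbb W\propto e^{A(X_t)}$.

Let $\mathbb L$ be the law of a unit rate Poisson process $\Phi=\{(\chi_j,\psi_j)\}_{j\ge1}$ on $[0,t]\times[0,\infty)$, listed so that $\psi_1<\psi_2<\cdots$. The heights $\psi_j$ form a Poisson process of rate $t$, and independently of them the $\chi_j$ are i.i.d. uniform on $[0,t]$. Put

$$\Gamma=\{\phi(X_{\chi_j})<\psi_j\ \text{ for all } j\ge1\}.$$

By an *operation* we mean one of the following, all of which EA3 also uses:

- an exact arithmetic step, comparison or evaluation of an elementary function;
- a uniform draw, or a draw from $h$;
- an evaluation of $\phi$, or of a finite upper bound for $\phi$ on a given compact interval.

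**Theorem 1** (Beskos et al. 2008) *Assume (C₀)–(C₃).*

*(a) If $(X,\Phi)\sim\mathbb Z\otimes\mathbb L$, then $\Gamma$ has positive probability and the law of $X$ given $\Gamma$ is $\mathbb Q$.*

*(b) Let $t_1,\dots,t_m\in[0,t]$ be given. With a.s. finitely many operations one can produce the values $X_{t_1},\dots,X_{t_m}$ of a path $X\sim\mathbb Q$, together with a compact interval containing the whole path.*

*Proof of (a)* This is the original argument. By (C₀) and Itô's formula for $A(X_t)$,

$$\frac{d\mathbb Q}{d\mathbb W}=\exp\Big\{A(X_t)-A(x)-\ell t-\int_0^t\phi(X_s)\,ds\Big\},\qquad\text{so}\qquad \frac{d\mathbb Q}{d\mathbb Z}\propto\exp\Big\{-\int_0^t\phi(X_s)\,ds\Big\}.$$

Given $X$, the event $\Gamma$ says that $\Phi$ misses a region of finite area $\int_0^t\phi(X_s)\,ds$. The last exponential is therefore $P[\Gamma\mid X]$, and it is positive. Bayes' formula finishes the proof. □

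## 3 An Exact Algorithm without Layers

We construct a Gaussian sequence whose growth is known beforehand, turn it into a Brownian bridge, and use that bridge as the proposal.

### 3.1 An Auxiliary Result

Let $w_k=1/(k(k+1))$ for $k\ge1$, so that $\sum_kw_k=1$. Take the following independent variables: $M,E'_1,E'_2,\dots$ exponential with rate 1; $\Theta_1,\Theta_2,\dots$ uniform on $[0,2\pi]$; and $J$ with $P[J=k]=w_k$. One may take $J=\lfloor1/U\rfloor$ with $U$ uniform on $(0,1)$. Define

$$E_k=w_kM+E'_k\,\mathbb I[k\ne J],\qquad \xi_k=\sqrt{-2\log(1-e^{-E_k})}\,\cos\Theta_k. \tag{2}$$

Once $(M,J)$ has been drawn, any single $\xi_k$ costs two further uniform draws.

**Proposition 1** *The $\xi_k$ are i.i.d. standard normal, and $\xi_k^2\le2\log\{1+k(k+1)/M\}$ for all $k$.*

*Proof* Let $\tilde E_1,\tilde E_2,\dots$ be i.i.d. exponential with rate 1, and let clock $k$ ring at time $\tilde E_k/w_k$. The probability that clock $j$ rings in $du$, before all the others, is

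$$w_je^{-w_ju}\,du\,\prod_{k\ne j}e^{-w_ku}=w_je^{-u}\,du.$$

These probabilities have total mass 1. Hence a first clock exists a.s., and its time and index have the law of $(M,J)$. Given that they equal $(u,j)$, lack of memory shows that the excesses $\tilde E_k-w_ku$, $k\ne j$, are i.i.d. exponential with rate 1. So $(E_k)$ has the law of $(\tilde E_k)$.

It follows that the $1-e^{-E_k}$ are i.i.d. uniform, and Eq. 2 is the formula of Box and Muller (1958) for normal variables. The bound holds because $E_k\ge w_kM$ and $(1-e^{-v})^{-1}=1+(e^v-1)^{-1}\le1+1/v$ for $v>0$. □

### 3.2 Construction of a Brownian Bridge through Given Times

Fix $y\in\mathbf R$ and an arbitrary sequence $q_1,q_2,\dots$ in $[0,t]$. We start from the single cell $[0,t]$, numbered 1. In each round $n=1,2,\dots$ we cut every current cell $k$ into two cells, numbered $2k$ and $2k+1$, by the following rule.

> *Cut at the midpoint, with one exception: in round $2j-1$, a cell which has $q_j$ in its interior is cut at $q_j$.*

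If cell $k$ is $[a,b]$ and is cut at $c$, let $\Lambda_k$ be the tent function which vanishes outside $(a,b)$, is linear on $[a,c]$ and on $[c,b]$, and has height

$$\Lambda_k(c)=\sqrt{(c-a)(b-c)/(b-a)}\ \le\ \tfrac12\sqrt{b-a}.$$

The construction of Lévy (1948), on these partitions, is

$$X_s=x+\frac st(y-x)+\sum_{n\ge1}F_n(s),\qquad F_n=\sum_{2^{n-1}\le k<2^n}\xi_k\Lambda_k. \tag{3}$$

Put $\lambda=\log(1+1/M)$ and

$$R=5\sqrt{t\,(11+\lambda)}. \tag{4}$$

**Proposition 2** *For every $y$ and every sequence $(q_j)$:*

*(i) the series in Eq. 3 converges uniformly, and $X$ stays in $[x\wedge y-R,\ x\vee y+R]$;*

*(ii) $X\sim\mathbb{BB}(t;x,y)$;*

*(iii) $X_{q_j}$ can be computed from $y$, $q_1,\dots,q_j$ and at most $2j-1$ of the $\xi_k$.*

*Proof* (i) Let $n$ be $2j-1$ or $2j$. A cell $k$ cut in round $n$ has come through $j-1$ even rounds, so its length is at most $t2^{1-j}$. Also $k<4^j$, so Proposition 1 gives $\xi_k^2\le2\log(1+16^j/M)\le2(3j+\lambda)$. The tents of one round do not overlap, and hence

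$$\sup_sF_n(s)^2\le t\,2^{-j}(3j+\lambda).$$

The weights $2^{-j/2}$, $j\ge1$, have sum $1+\sqrt2$, and the mean of $j$ under the normalised weights is $2+\sqrt2$. By concavity of the square root,

$$\sum_{n\ge1}\sup_s|F_n(s)|\le2\sqrt t\sum_{j\ge1}2^{-j/2}\sqrt{3j+\lambda}\le2(1+\sqrt2)\sqrt{t\,(6+3\sqrt2+\lambda)}\le R.$$

(ii) Condition a Brownian bridge on its values at the end points of the cells present before round $n$. By the Markov property, its values at the new cuts $c$ are independent and normal. Their means are given by linear interpolation and their variances are $\Lambda_k(c)^2$. Equation 3 generates the values at the new cuts in exactly this way, and later rounds do not change them. By induction, $X$ has the law of the bridge on the set of all cuts. This set is dense, and $X$ is continuous by (i).

(iii) After round $2j-1$ the point $q_j$ is an end point of a cell, so $F_n(q_j)=0$ for $n\ge2j$. Each of the first $2j-1$ rounds contributes at most one tent at $q_j$, and the cuts in these rounds depend only on $q_1,\dots,q_j$. □

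### 3.3 The Algorithm

We apply the construction to the sequence

$$(q_1,q_2,\dots)=(t_1,\dots,t_m,\chi_1,\chi_2,\dots). \tag{5}$$

**Exact Algorithm**

1. Draw $y\sim h$, $M$ and $J$ independently. Compute $R$ from Eq. 4, and an upper bound $r$ for $\phi$ on $K=[x\wedge y-R,\ x\vee y+R]$.
2. Draw the points $(\chi_j,\psi_j)$ of $\Phi$ with $\psi_j\le r$, in order of increasing height. Let $N$ be their number.
3. Compute $X$ at $t_1,\dots,t_m,\chi_1,\dots,\chi_N$ from Eq. 3. Generate each $\xi_k$ by Eq. 2 when it is first needed, and store it.
4. If $\phi(X_{\chi_j})<\psi_j$ for all $j\le N$, return the computed values and $K$. Otherwise start again with fresh variables.

*Proof of Theorem 1(b)* Consider one trial. Let $y$, the *whole* process $\Phi$ and the variables of Section 3.1 be independent, and define the whole path $X$ by Eqs. 3 and 5. Given $(y,\Phi)$, the sequence in Eq. 5 is fixed, so $X\sim\mathbb{BB}(t;x,y)$ by Proposition 2(ii). This conditional law does not involve $\Phi$. Therefore

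$$(X,\Phi)\sim\mathbb Z\otimes\mathbb L.$$

Since $r$ is finite, so is $N$, a.s. By Proposition 2(iii), step 3 computes the true values of this path with finitely many operations, and needs no point of $\Phi$ beyond the $N$th. By Proposition 2(i) the path stays in $K$, so $\phi(X_{\chi_j})\le r<\psi_j$ for every $j>N$. Step 4 thus accepts precisely on $\Gamma$.

The trials are i.i.d. By part (a), one of them is a.s. accepted, and the first accepted path has law $\mathbb Q$. □

It is important that the cuts do not depend on $M$. The number $N$ does depend on $M$, but it plays no part in the definition of $X$: it only tells us when to stop reading. We neither claim nor need that $X$ and $\Phi$ are independent *given* $(M,J)$.

### 3.4 An Example

For the Ornstein–Uhlenbeck drift $\alpha(u)=-\theta u$, $\theta>0$, the function $\phi(u)=\theta^2u^2/2$ is unbounded in both directions. Step 1 draws $y$ from the normal law with mean $x/(1+\theta t)$ and variance $t/(1+\theta t)$, and takes $r=\theta^2(|x|\vee|y|+R)^2/2$.

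In general, a trial evaluates at most $\sum_{j\le m+N}(2j-1)=(m+N)^2$ tents, and given $r$ the number $N$ is Poisson with mean $tr$. By Wald's identity, the expected total number of tent evaluations is finite whenever $E[r^2]<\infty$. This is so in the example, because $P[\lambda>v]\le1/(e^v-1)$ and hence $R$ has all moments.

## 4 Extensions

The multivariate and time-inhomogeneous cases of Beskos et al. (2008) can be handled together. Consider, in $\mathbf R^d$,

$$dX_s=\nabla A(s,X_s)\,ds+dB_s,\qquad X_0=x,\quad s\in[0,t], \tag{6}$$

where $A\in C^{1,2}([0,t]\times\mathbf R^d)$ and $\nabla$ acts on the space variable. For a constant $\ell$ set

$$\phi(s,u)=\tfrac12\big(\|\nabla A\|^2+\Delta A\big)(s,u)+\partial_sA(s,u)-\ell,\qquad h(u)=e^{A(t,u)-\|u-x\|^2/(2t)}.$$

Define $\mathbb Z$ as before, and $\Gamma$ with $\phi(\chi_j,X_{\chi_j})$ in place of $\phi(X_{\chi_j})$. The operations now refer to this $h$ and this $\phi$, with upper bounds taken over $[0,t]\times K$ for compact boxes $K$.

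**Theorem 2** *Suppose that the law $\mathbb Q$ of Eq. 6 is given by Girsanov's formula, that $\phi\ge0$, and that $h$ is integrable. Then both parts of Theorem 1 hold, with a box in place of the interval.*

*Proof* Itô's formula for $A(t,X_t)$ gives $d\mathbb Q/d\mathbb Z\propto\exp\{-\int_0^t\phi(s,X_s)\,ds\}$, and (a) follows as before. Under $\mathbb Z$, given $y$, the coordinates of $X$ are independent scalar bridges. Build each by Eqs. 3 and 5 from its own independent copy of the variables of Section 3.1. Proposition 2(i) supplies a box $K$ containing the path. Let $r$ bound $\phi$ on $[0,t]\times K$. The proof of Theorem 1(b) then applies unchanged. □

## 5 Hitting Times of One-sided Boundaries

Let $d=1$, $x>0$ and $\eta=\inf\{s:X_s=0\}$. Following Beskos et al. (2008), we draw the hitting time of the proposal first and then express the proposal through ordinary Brownian bridges. Proposition 2 takes the place of their layers.

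This section alone uses three classical facts about $X\sim\mathbb{BB}(t;x,y)$, $y\ne0$ (see Williams 1974; Revuz and Yor 1999).

1. The event $\{\eta<t\}$ has probability $\exp\{-2x(y\vee0)/t\}$. Given this event, $\eta$ has the law of $tV/(t+V)$, where $V$ is inverse Gaussian with mean $xt/|y|$ and shape $x^2$.
2. Given the value of $\eta<t$, the path on $[0,\eta]$ is distributed as the norm of a three-dimensional Brownian bridge from $(x,0,0)$ to the origin. The path on $[\eta,t]$ is an independent Brownian bridge from $0$ to $y$.
3. Given that it does not hit $0$, the path is distributed as the norm of a three-dimensional Brownian motion started at $(x,0,0)$ and conditioned to have norm $y$ at time $t$.

The variable $V$ can be drawn from one normal and one uniform variable (Michael et al. 1976). In fact 3, the cosine $\kappa$ of the angle between the end point and the first axis has density proportional to $e^{xy\kappa/t}$ on $[-1,1]$, and can be drawn by inversion. After a rotation about that axis, the path is the norm of a Brownian bridge from $(x,0,0)$ to $y(\kappa,\sqrt{1-\kappa^2},0)$.

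**Theorem 3** *Under the assumptions of Theorem 2, with $d=1$ and $x>0$, the pair $(\eta\wedge t,X_t)$ can be drawn from its law under $\mathbb Q$ with a.s. finitely many operations.*

*Proof* Draw $y\sim h$, then $\eta\wedge t$ by fact 1, and then $\kappa$ if there is no hit. Take $\Phi$ independent of these variables. By facts 2 and 3, the proposal $X$ is now an explicit function of at most four independent scalar bridges with known end points.

Build each bridge by Proposition 2 on its own time interval, with its own copy of the variables of Section 3.1 and with $q_j=\chi_j$. A time $q_j$ outside that interval simply causes no exceptional cut. The conditional law of the bridges does not involve $\Phi$, so again $(X,\Phi)\sim\mathbb Z\otimes\mathbb L$. The bounds on the bridges bound $|X|$, and each $X_{\chi_j}$ is computable. We can therefore decide $\Gamma$ as in Section 3.3. Repeat until $\Gamma$ occurs. By Theorem 2, the accepted pair $(\eta\wedge t,y)$ has the required law. □

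**Corollary 1** *Let $f\in C^2[0,\infty)$ with $f(0)>0$, and suppose that $f,f',f''$ can be evaluated and bounded on compact intervals. Let $\zeta=\inf\{s:B_s=f(s)\}$ for a standard Brownian motion $B$. For every $T>0$, the variable $\zeta\wedge T$ can be drawn exactly with a.s. finitely many operations. The same holds for $\zeta$ if it is a.s. finite.*

*Proof* We use the Ornstein–Uhlenbeck time change of Beskos et al. (2008). Put

$$\tau(s)=(e^{2s}-1)/2,\qquad g(s)=e^{-s}f(\tau(s)),\qquad X_s=g(s)-e^{-s}B_{\tau(s)}.$$

Then $\zeta=\tau(\eta)$. For a suitable driving Brownian motion, $X$ solves Eq. 6 with $x=f(0)$ and $A(s,u)=\mu(s)u-u^2/2$, where $\mu=g+g'\in C^1$. The drift grows linearly, so Girsanov's formula holds (Karatzas and Shreve 1991, Corollary 3.5.16). The function $h$ is Gaussian, and

$$\phi(s,u)+\ell=\tfrac12\{(\mu(s)-u)^2-1\}+\mu'(s)u$$

is bounded below on $[0,t]\times\mathbf R$. Bounds on $f,f',f''$ give both a value of $\ell$ and the required upper bounds for $\phi$.

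Theorem 3 with $\tau(t)=T$ now yields $\zeta\wedge T=\tau(\eta\wedge t)$. To obtain $\zeta$, use the Markov property to continue from $X_t$ over successive intervals of length $t$, until a hit occurs. □

## 6 Discussion

The rejection step needs only some finite bound on the proposed path, and has no use for the law of its range. Propositions 1 and 2 supply such a bound directly. For the purpose of Theorem 1 they replace the whole layered construction of Beskos et al. (2008), that is, their Propositions 1–3 and Theorem 4 and the results on Brownian and Bessel extrema on which these rest.

As those authors observe, (C₀) can be replaced by non-explosion, and the same is true here. By (C₁) the drift is bounded on $[-n,n]$, so Girsanov's formula holds on the event $\{\sup_s|X_s|<n\}$. These events exhaust $C[0,t]$.

The gain is in the proof, and we make no claim about speed. The radius $R$ always exceeds $16\sqrt t$, so for rapidly growing $\phi$ the algorithm may inspect many more Poisson points than EA3 does. Nor have we reconstructed the layered bridge itself. It remains the appropriate tool when the true range of the path matters, as for the diffusions with finite entrance boundaries mentioned at the end of Beskos et al. (2008), which lie outside (C₀)–(C₃).
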